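# The Signal-to-Noise Exponent of the Best Information Criterion for Linear Regression with Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much signal is needed for exact subset selection by the best possible information criterion. A criterion is any deterministic score computed from the identity of a model, its residual (raw, or normalized by the data energy) and its Gram determinant. This includes every function of the maximized likelihood and the Fisher determinant. We consider $m$ measurements, $N=m^{d+o(1)}\ge m$ independent Gaussian regressors, Gaussian noise of unknown variance, and models of size at most $\kappa m$, with $0<\kappa<1$. Selection must be uniformly consistent when each active regressor has signal-to-noise ratio at least $m^a$. We prove that the critical exponent is

$$
a=\max\Big\{\frac{(2d-2)\kappa}{1-\kappa},\ (2d-1)\ln\frac1{1-\kappa}\Big\}.
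$$

Below it, the worst-case error probability of every criterion tends to one. Above it, an explicit criterion that rounds a penalized likelihood succeeds. For penalized likelihood itself, $2d-1$ becomes $2d$. For unrestricted selectors, only the first term remains. The three exponents are distinct whenever $\kappa<1/(2d-1)$.

**Index Terms.** Model selection, information criteria, Fisher information, support recovery, unknown variance, lower bounds.

## I. Introduction

An information criterion assigns a score to each candidate model and selects the model with the smallest score. The Bayesian information criterion (BIC) [1] is the standard example. When the number $N$ of regressors exceeds the number $m$ of measurements, BIC overfits, and the extended BIC (EBIC) [2] corrects this by charging for the number of models.

Owrang and Jansson [3] observed that EBIC remains inconsistent when $m$ is fixed and the noise vanishes. Their extended Fisher information criterion (EFIC) includes the determinant of the Fisher information in the score. For $N=m^d$ and models of size at most $K\ll m$, they proved consistency both for vanishing noise and for $m\to\infty$, under a restricted eigenvalue condition. The second result allows the regressor energy to grow like $m^a$ for any $a>0$. A scale-invariant variant, $\mathrm{EBIC}_R$, was given in [4]. Sufficient conditions for growing model sizes appear in [5], [6].

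Lower bounds on the penalty required by criteria of a prescribed form were proved in [7], [8], and [9] shows that penalties based on dimension alone are suboptimal for heteroscedastic prediction. Bounds for arbitrary selectors, and procedures that approach them, are given in [10]–[13]. The cost of an unknown variance when $K\ln(N/K)$ exceeds $m$ is studied for prediction and testing in [14]. The closest observation to ours is a remark in [6]: a penalty based on $K\ln(N/K)$ typically needs strengthening when $\ln(N/K)\ll\ln N$. To our knowledge, no earlier result separates the class of all scores of the EFIC type from the class of all selectors.

In this paper, we find the limit of that class for Gaussian regressors and large models. We join the two regimes of [3] by requiring consistency as $m\to\infty$, uniformly over all noise levels that are small enough relative to the coefficients. For $m\ln\ln m/\ln m\ll K\ll m$, the required signal-to-noise ratio (SNR) per active regressor is, up to a factor $m^{o(K/m)}$, as follows.

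| Class of methods | Required SNR |
|---|---|
| Penalized likelihood and other log-linear criteria | $N^{2K/m}$ |
| All information criteria | $(N/\sqrt m)^{2K/m}$ |
| All selectors | $(N/m)^{2K/m}$ |

The theorems also cover $K$ proportional to $m$. The middle row is our main result, and the other two serve as benchmarks.

The lower bound uses the fact that a score cannot have cyclic preferences, an idea familiar from revealed preference theory [15]. We construct a cycle of regression problems in which a wrong model of each problem imitates the true model of the next. The imitation is produced by rejection sampling [16] and takes about $\sqrt m$ spurious regressors. The matching criterion uses the fluctuation of the residual as a dither [17].

Throughout, $c$ and $C$ denote positive constants, and inequalities are asserted for large $m$. The terms $o(1)$ and $O_p(\cdot)$ are uniform over the models and parameters involved. We use the following notation.

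| Symbol | Meaning |
|---|---|
| $\mathcal J$ | subsets of $\{1,\dots,N\}$ of size at most $K$ |
| $\mathcal S$ | the true model |
| $R_{\mathcal I}$ | residual sum of squares of model $\mathcal I$ |
| $D_{\mathcal I}$ | $\det(\mathbf A_{\mathcal I}^T\mathbf A_{\mathcal I})$, with $D_\emptyset=1$ |
| $\kappa$, $z_k$ | $K/m$ and $\ln(m/(m-k))$ |

## II. Model Selection by a Score

We observe $\mathbf A\in\mathbb R^{m\times N}$ and

$$
\mathbf y=\mathbf A\mathbf x+\sigma\mathbf e ,
$$

where all entries of $\mathbf A$ and $\mathbf e$ are independent $\mathcal N(0,1)$ variables. The vector $\mathbf x$, its support $\mathcal S\in\mathcal J$, and $\sigma>0$ are unknown. In all results, $m\to\infty$ and

$$
N\ge m,\qquad \frac{\ln N}{\ln m}\to d\in[1,\infty),\qquad \limsup\kappa<1,\qquad \frac{\kappa\ln m}{\ln\ln m}\to\infty. \tag{1}
$$

### A. Information Criteria

Fix $\theta\in\{0,1\}$ and put $r_{\mathcal I}=R_{\mathcal I}/\|\mathbf y\|_2^{2\theta}$. An *information criterion* minimizes over $\mathcal J$ a score

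$$
g(\mathcal I)=\phi_{\mathcal I}(r_{\mathcal I},D_{\mathcal I}). \tag{2}
$$

The $\phi_{\mathcal I}:(0,\infty)^2\to\mathbb R$ are arbitrary nonrandom Borel functions. They may depend on $m,N,K$ and on the exponent $a$ below. No continuity, monotonicity or symmetry between models is assumed. Selection is correct when $\mathcal S$ is the unique minimizer.

For a model of size $k$, the Fisher determinant at the maximum likelihood estimate is $(m/2)(m/R_{\mathcal I})^{k+2}D_{\mathcal I}$ [3]. Thus $\theta=0$ covers every function of the model, its maximized likelihood and its Fisher determinant. The case $\theta=1$ includes posterior maximization under mixtures of $g$-priors [18], with any fixed positive prior on the models.

We call a criterion *log-linear* if

$$
g(\mathcal I)=\alpha_{\mathcal I}\ln r_{\mathcal I}+\beta_{\mathcal I}\ln D_{\mathcal I}+\gamma_{\mathcal I}
$$

with nonrandom coefficients. BIC, EBIC, EFIC and $\mathrm{EBIC}_R$ are log-linear, up to terms common to all models.

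### B. Uniform Consistency

Define

$$
\Theta(a)=\{(\mathbf x,\sigma):\ |\mathcal S|\le K,\ \ m x_i^2\ge m^a\sigma^2\ \text{for all } i\in\mathcal S\},
\qquad
P_e(a)=\sup_{\Theta(a)}\Pr\{\hat{\mathcal I}\ne\mathcal S\}.
$$

After rescaling the columns, $a>0$ plays the role of the energy exponent in [3]. It may depend on $m$. For $\nu\in\{0,\tfrac12,1\}$, let

$$
a_\nu=2\max\Big\{\frac{(d-1)\kappa}{1-\kappa},\ (d-\nu)z_K\Big\}. \tag{3}
$$

Since $\kappa\le z_K\le\kappa/(1-\kappa)$, we have $a_1=2(d-1)\kappa/(1-\kappa)$. Moreover, $a_1<a_{1/2}<a_0$ whenever $\kappa<1/(2d-1)$.

Below, $\delta>0$ is an arbitrary constant. We will often use the following consequence of (1): if $a\ge c\kappa$, then $m^a$ exceeds every fixed power of $\ln m$, and $\ln(1/\kappa)=o(a\ln m)$.

## III. Performance of the Best Information Criterion

### A. Selection Conditions for Two Penalized Likelihoods

Our constructions combine a light penalty with a heavy one. Fix $\nu$ and let $a=a_\nu+\delta\kappa$. Define

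$$
F(z)=2\max\{(d-1+3\varepsilon)(e^z-1),\ (d-\nu+3\varepsilon)z\}.
$$

Since $a_\nu=O(\kappa)$ and $F(z_K)\le a_\nu+6\varepsilon\kappa/(1-\kappa)$, we can fix $\varepsilon\in(0,1/4)$ so small that

$$
F(z_K)\le(1-3\varepsilon)a. \tag{4}
$$

Put $p(k)=F(z_k)\ln m$ and $\lambda=(2d+1)\ln m/(m-K)$. The two scores are

$$
H_{\mathcal I}=\ln r_{\mathcal I}+p(|\mathcal I|),\qquad H'_{\mathcal I}=\ln r_{\mathcal I}+\lambda|\mathcal I|.
$$

**Lemma 1.** *Let $\eta=Cm^{\nu-1-\varepsilon}\ln m$, with $C$ large enough. With probability $1-o(1)$, uniformly over $\Theta(a)$, every $\mathcal I\in\mathcal J\setminus\{\mathcal S\}$ satisfies the following.*

*(i) $H_{\mathcal I}\ge H_{\mathcal S}-\eta$.*

*(ii) If $H_{\mathcal I}\le H_{\mathcal S}+1$, then $H'_{\mathcal I}>H'_{\mathcal S}$.*

*(iii) If $\nu=0$, then $H_{\mathcal I}>H_{\mathcal S}$.*

*Proof.* Write $s=|\mathcal S|$, $k=|\mathcal I|$, $j=|\mathcal S\setminus\mathcal I|$ and $l=|\mathcal I\setminus\mathcal S|$, so that $s-j=k-l$. By Lemma 2 in the Appendix, with probability $1-o(1)$ all models satisfy

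$$
\ln\frac{R_{\mathcal I}}{R_{\mathcal S}}\ge(1-\varepsilon)L(j)-\Gamma_{\mathcal I}, \tag{5}
$$

where, for a constant $c_2>0$,

$$
L(j)=\ln(1+c_2jm^{a-1}),\qquad
\Gamma_{\mathcal I}=\frac{2l}{m-k}\Big(\ln\frac Nl+\varepsilon\ln m\Big),
$$

and $\Gamma_{\mathcal I}=0$ if $l=0$. Concavity and monotonicity of $L$ give

$$
L(j)\ge jm^{a/2-1}\ \text{ for } j\le m^{1-a/2},
\qquad
\inf_{j>m^{1-a/2}}L(j)\to\infty. \tag{6}
$$

*Omitted regressors.* We claim that

$$
p(s)-p(s-j)\le(1-2\varepsilon)L(j). \tag{7}
$$

The left side is at most $\min\{C(j/m)\ln m,\ p(K)\}$. For fixed $\omega\in(0,1)$, we have $L(\omega K)\ge(1-o(1))a\ln m$. If $j\le\omega K$, concavity and $a\ge\delta\kappa$ give $L(j)\ge\frac{\delta}{2\omega}(j/m)\ln m$. This proves (7) for such $j$ once $\omega$ is small. If $j>\omega K$, then (7) follows from (4).

*Added regressors.* Put $\Delta_{\mathcal I}=p(k)-p(k-l)-\Gamma_{\mathcal I}$. By (5) and (7),

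$$
H_{\mathcal I}-H_{\mathcal S}\ge\varepsilon L(j)+\Delta_{\mathcal I}. \tag{8}
$$

The function $F$ is convex and $F(0)=0$, so

$$
p(k)-p(k-l)\ge F(z_k-z_{k-l})\ln m=F\Big(\ln\Big(1+\frac l{m-k}\Big)\Big)\ln m .
$$

If $l=0$, then $\Delta_{\mathcal I}=0$. For $l\ge1$ there are three cases.

- If $l\ge m^{1-\varepsilon}$, then $\ln(N/l)\le(d-1+\varepsilon+o(1))\ln m$. The first term of $F$ gives $\Delta_{\mathcal I}>0$.
- If $m^{\nu-\varepsilon}\le l<m^{1-\varepsilon}$, then $l/(m-k)=o(1)$ and $\ln(N/l)\le(d-\nu+\varepsilon+o(1))\ln m$. The second term of $F$ gives $\Delta_{\mathcal I}>0$.
- If $l<m^{\nu-\varepsilon}$, then $\Delta_{\mathcal I}\ge-\Gamma_{\mathcal I}\ge-\eta$. This case does not occur when $\nu=0$.

Together with (8), this proves (i) and (iii).

*The heavy penalty.* If $H_{\mathcal I}\le H_{\mathcal S}+1$, then (8) gives $L(j)\le2/\varepsilon$. By (6), $L(j)\ge jm^{a/2-1}$. Also, by (5),

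$$
H'_{\mathcal I}-H'_{\mathcal S}\ge[(1-\varepsilon)L(j)-\lambda j]+[\lambda l-\Gamma_{\mathcal I}].
$$

The first bracket vanishes for $j=0$ and is positive otherwise. The second vanishes for $l=0$ and is positive otherwise. This proves (ii). ∎

### B. Model Selection Above the Threshold

Take $\nu=1/2$ and define the *rounded criterion*

$$
g(\mathcal I)=\Big\lfloor H_{\mathcal I}+\frac12\Big\rfloor+\frac1\pi\arctan H'_{\mathcal I}. \tag{9}
$$

It has the form (2). It ranks models by the rounded light score and breaks ties by the heavy score.

**Theorem 1.** *Assume (1) and $a\ge a_{1/2}+\delta\kappa$. For either value of $\theta$, the criterion (9) has $P_e(a)\to0$.*

*Proof.* The sets $\Theta(a)$ decrease in $a$, so we may take $a=a_{1/2}+\delta\kappa$. Suppose that the conclusions of Lemma 1 hold and that the fractional part of $H_{\mathcal S}+1/2$ is at least $\eta$. By (i), no model has a smaller rounded score than $\mathcal S$. By (ii), $\mathcal S$ wins all ties. It remains to control the fractional part.

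Condition on $\mathbf A_{\mathcal S}$ and $V=\|\mathbf y\|_2^2-R_{\mathcal S}$. By facts (F2) and (F3) in the Appendix, $X=\ln R_{\mathcal S}$ has density at most $\sqrt m$. With probability $1-o(1)$, it lies in a nonrandom interval of length $1/10$. We have

$$
H_{\mathcal S}=\psi(X)+p(|\mathcal S|),\qquad \psi(X)=X-\theta\ln(e^X+V),\qquad 0\le\psi'\le1.
$$

On the part of that interval where $\psi'\ge1/10$, the resulting density of $H_{\mathcal S}$ is at most $10\sqrt m$, and its range has length at most $1/10$. The probability of a fractional part below $\eta$ arising there is at most

$$
10\eta\sqrt m=O(m^{-\varepsilon}\ln m)\to0 .
$$

If $\psi'(X)<1/10$, then $\theta=1$ and $e^{\psi(X)}=1-\psi'(X)>0.9$. Lemma 1 then gives $\ln0.9<H_{\mathcal S}\le H_\emptyset+\eta=\eta$. In this case the fractional part exceeds $1/3$. ∎

### C. Model Selection Below the Threshold

**Theorem 2.** *Assume (1) and $0<a\le a_{1/2}-\delta\kappa$. Every information criterion (2) has $P_e(a)\to1$.*

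*Proof.* Along a subsequence on which the first term attains the maximum in (3), the claim follows from Theorem 4(ii), which is proved independently below. Otherwise, by increasing $a$ and decreasing $\delta$, we may assume

$$
a=2(d-\nu)z_K-\delta\kappa,\qquad \delta\le1/2, \tag{10}
$$

with $\nu=1/2$. The construction that follows also applies to $\nu=0$, and we reuse it in Section IV.

*The experiments.* Put $\tau^2=m^{a-1}$ and $\ell=\lceil\sqrt m\ln^2m\rceil$. Let $b_k=1/4$ for $k\le\ell$ and $b_k=b$ for $k>\ell$, where $b$ is defined by

$$
2\ln m\sum_{k=1}^{K-1}\frac{b_k}{m-k}=\ln\big(1+(K-1)\tau^2\big)+\ln\frac{m-1}{m-K}. \tag{11}
$$

The right side is $(1+o(1))a\ln m$, and $\ell=o(K)$. Hence $b=(1+o(1))a/(2z_K)$. For some constant $\delta'\in(0,1/4]$, this gives

$$
1/5\le b\le d-\nu-\delta'. \tag{12}
$$

Define noise levels by

$$
\sigma_1^2=m^{-a-1},\qquad
(m-k-1)\sigma_{k+1}^2=e^{-t_k/m}(m-k)\sigma_k^2,\qquad
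t_k=\frac{2b_km\ln m}{m-k}.
$$

They decrease in $k$, and (11) says exactly that

$$
\sigma_1^2=\sigma_K^2\big(1+(K-1)\tau^2\big). \tag{13}
$$

For $|\mathcal S|=k\ge1$, let $\mathscr E(\mathcal S)$ be the following experiment. The noise level is $\sigma_k$, the smallest index in $\mathcal S$ has coefficient $1$, and the other indices in $\mathcal S$ have coefficient $\tau\sigma_k$. These parameters belong to $\Theta(a)$.

*The coordinates.* For a model of size $k\ge1$, define $w_{\mathcal I}=(u_{\mathcal I},v_{\mathcal I})$ by

$$
u_{\mathcal I}=m\ln\frac{m^\theta r_{\mathcal I}}{(m-k)\sigma_k^2},\qquad
v_{\mathcal I}=\sqrt m\,\ln\frac{D_{\mathcal I}}{m(m-1)\cdots(m-k+1)} .
$$

This change of variables is the same in every experiment. Thus $g(\mathcal I)=f_{\mathcal I}(w_{\mathcal I})$ for nonrandom Borel functions $f_{\mathcal I}$. The law of $w_{\mathcal S}$ under $\mathscr E(\mathcal S)$ depends only on $k=|\mathcal S|$, and we denote it by $\mu_k$.

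*The cycle.* Choose sizes $\ell+1=k_1<\dots<k_n=K$ with consecutive gaps in $[\ell,2\ell]$, and read their indices modulo $n$. Suppose that, along a subsequence, the criterion succeeds with probability at least $3p_0$ in every experiment, where $p_0>0$ is constant.

For $|\mathcal I|=k_i$, let $q_{\mathcal I}$ be the lower $p_0$-quantile of $f_{\mathcal I}$ under $\mu_{k_i}$. Then

$$
\mu_{k_i}\{f_{\mathcal I}<q_{\mathcal I}\}\le p_0\le\mu_{k_i}\{f_{\mathcal I}\le q_{\mathcal I}\}. \tag{14}
$$

Put $G_{\mathcal I}=\{f_{\mathcal I}\le q_{\mathcal I}\}$ and $q_i=\max_{|\mathcal I|=k_i}q_{\mathcal I}$.

Fix $i$, choose $\mathcal S$ attaining $q_i$, and consider $\mathscr E(\mathcal S)$. If $i<n$, let $\mathcal B=\mathcal S$. If $i=n$, let $\mathcal B=\{\min\mathcal S\}$. In the latter case, the other active regressors and the noise add up to independent Gaussian noise of variance $\sigma_1^2$, by (13). In both cases, therefore, $w_{\mathcal B}$ has law $\mu_{|\mathcal B|}$.

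Lemma 5 in the Appendix applies to $\mathcal B$ with target size $k_{i+1}$. Its condition on the $b_k$ follows from (12) when $i<n$, and from $b_k=1/4$ when $i=n$. With probability $1-o(1)$, it provides a model $\mathcal I\ne\mathcal S$ of size $k_{i+1}$ with $w_{\mathcal I}\in G_{\mathcal I}$. This model has $g(\mathcal I)\le q_{i+1}$. Correct selection requires $g(\mathcal S)<g(\mathcal I)$, so

$$
\mu_{k_i}\{f_{\mathcal S}<q_{i+1}\}\ge3p_0-o(1)>p_0 .
$$

By (14), $q_i<q_{i+1}$. The $o(1)$ is uniform in $i$, so for large $m$ we obtain

$$
q_1<q_2<\dots<q_n<q_1,
$$

which is a contradiction. ∎

## IV. Comparison with Other Classes of Selectors

### A. Log-Linear Criteria

**Theorem 3.** *Assume (1).*

*(i) If $a\ge a_0+\delta\kappa$, a penalized likelihood criterion has $P_e(a)\to0$.*

*(ii) If $0<a\le a_0-\delta\kappa$, every log-linear criterion has $\liminf P_e(a)>0$.*

*Proof.* For (i), minimize $H_{\mathcal I}$ with $\nu=0$ and apply Lemma 1(iii).

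For (ii), reduce to (10) as before, now with $\nu=0$, and use the same experiments. The functions $f_{\mathcal I}$ are affine. Put

$$
\bar q_k=\max_{|\mathcal I|=k}f_{\mathcal I}(0),\qquad \ell+1\le k\le K.
$$

Either $\bar q_k\ge\bar q_{k+1}$ for some $k$, or $\bar q_K\ge\bar q_{\ell+1}$. An affine function that is nonpositive at the origin is nonpositive on a whole quadrant. By Lemma 3(iii), each quadrant has $\mu_k$-measure at least a constant $c_0>0$.

*The case $\bar q_k\ge\bar q_{k+1}$.* Choose $\mathcal S$ attaining $\bar q_k$. Under $\mathscr E(\mathcal S)$, let

$$
\mathcal T=\{i\notin\mathcal S:\ f_{\mathcal S\cup\{i\}}(w_{\mathcal S})\le f_{\mathcal S}(w_{\mathcal S})\}.
$$

Each $i\notin\mathcal S$ belongs to $\mathcal T$ with probability at least $c_0$. Hence $|\mathcal T|\ge c_0(N-k)/2$ with probability at least $c_0/2$.

Condition on $(\mathbf y,\mathbf A_{\mathcal S})$. At least half of the displacements in $[-2,2]^2$ do not increase $f_{\mathcal S\cup\{i\}}$. By Lemma 4, each $i\in\mathcal T$ therefore satisfies $g(\mathcal S\cup\{i\})\le g(\mathcal S)$ with probability at least $cm^{-b}/\sqrt{\ln m}$, independently of the others. Since $N-k\ge cN$ and $b\le d-\delta'$, the error probability is at least $c_0/2-o(1)$.

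*The case $\bar q_K\ge\bar q_{\ell+1}$.* Choose $\mathcal S$ attaining $\bar q_K$. Apply Lemma 5 with $\mathcal B=\{\min\mathcal S\}$, target size $\ell+1$, and $G_{\mathcal I}=\{f_{\mathcal I}\le f_{\mathcal I}(0)\}$. With probability $1-o(1)$, a wrong model has score at most $\bar q_{\ell+1}$. With probability at least $c_0$, the true model has score at least $\bar q_K$. The error probability is at least $c_0-o(1)$. ∎

### B. Unrestricted Selectors

The converse below is a standard volume argument, in the spirit of [10], [11].

**Theorem 4.** *Assume (1).*

*(i) If $a\ge a_1+\delta\kappa$, some selector has $P_e(a)\to0$.*

*(ii) If $0<a\le a_1-\delta\kappa$, every selector has $P_e(a)\to1$.*

*Proof.* For (i), take $\nu=1$ and minimize $H'_{\mathcal I}$ among the models with $H_{\mathcal I}\le1+\min_{\mathcal J}H$. Since $\eta\to0$, Lemma 1(i) shows that $\mathcal S$ is among them. Lemma 1(ii) shows that it is selected.

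For (ii), let $\sigma=1$ and $\tau^2=m^{a-1}$. Draw $\mathcal S$ uniformly among the sets of size $K$, and draw its coefficients independently and uniformly from $[\tau,2\tau]$. With probability $1-o(1)$, we have $\|\mathbf y\|_2^2\le10m^{1+a}$ and, by (F4), $D_{\mathcal S}\ge(c_1m)^K$.

Given $\mathbf A$ and such an $\mathcal S$, the signal is uniform on a parallelepiped of $K$-dimensional volume $\tau^KD_{\mathcal S}^{1/2}$. The density of $\mathbf y$ is therefore at most $(c_1m^a)^{-K/2}$. The ball of squared radius $10m^{1+a}$ has volume at most $(Cm^a)^{m/2}$, and the decision regions are disjoint. The average success probability is thus at most

$$
o(1)+\binom NK^{-1}e^{O(m)}m^{a(m-K)/2}.
$$

Since $\ln\binom NK\ge K(d-1-o(1))\ln m$, the logarithm of the last term is at most $O(m)-c\kappa m\ln m$. This tends to $-\infty$. ∎

The requirement that the $\phi_{\mathcal I}$ be nonrandom is essential in Theorem 2. Take $\nu=1$ in (9), and replace the offset $1/2$ by one independent uniform variable on $[0,1]$, shared by all models. The bad fractional part then has probability $\eta\to0$. A single shared random number therefore lowers the exponent from $a_{1/2}$ to $a_1$.

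### C. The Largest Model Size

For fixed $a$, solving $a_\nu=a$ gives the critical value of $K/m$ for each class. The last column uses $d=1.3$ and $a=1$, the values in the simulations of [3].

| Class | Critical $K/m$ | Example |
|---|---|---|
| Log-linear criteria | $\min\{a/(a+2d-2),\ 1-e^{-a/(2d)}\}$ | $0.319$ |
| All information criteria | $\min\{a/(a+2d-2),\ 1-e^{-a/(2d-1)}\}$ | $0.465$ |
| All selectors | $a/(a+2d-2)$ | $0.625$ |

## V. Conclusion

For Gaussian regressors in the regime (1), we have found the SNR exponent of the best uniformly consistent criterion built from the ingredients of EFIC. For small $K/m$, rounding improves on every log-linear criterion, while no deterministic score of the form (2) reaches the exponent of unrestricted selection.

These results concern uniform consistency with large models, so they do not conflict with the pointwise theorems of [3]. Theorems 2 and 3 do not cover scores that use individual coefficient estimates or an external variance estimate, nor searches restricted to a Lasso path. Our constructions use exhaustive search, and we make no claim about their behavior at fixed $m$.

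## VI. Appendix

We use four standard facts.

**(F1)** Suppose that the column $\mathbf a_i$ is independent of $(\mathbf y,\mathbf A_{\mathcal I})$, and put $n=m-|\mathcal I|$. Given $(\mathbf y,\mathbf A_{\mathcal I})$, the ratios

$$
R_{\mathcal I\cup\{i\}}/R_{\mathcal I}\sim\mathrm{Beta}\big(\tfrac{n-1}2,\tfrac12\big),\qquad D_{\mathcal I\cup\{i\}}/D_{\mathcal I}\sim\chi^2_n
$$

are independent. They are determined, respectively, by the direction and the length of the component of $\mathbf a_i$ orthogonal to $\mathbf A_{\mathcal I}$.

**(F2)** $R_{\mathcal S}/\sigma^2\sim\chi^2_{m-|\mathcal S|}$ is independent of $(\mathbf A_{\mathcal S},V)$, where $V=\|\mathbf y\|_2^2-R_{\mathcal S}$.

**(F3)** The variable $\sqrt n\ln(\chi_n^2/n)$ has mean $O(n^{-1/2})$, variance at least $2$, and bounded third absolute moment. Its density is log-concave and converges locally uniformly to that of $\mathcal N(0,2)$. Log-concavity is preserved by convolution, and a log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [19].

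**(F4)** For $k\le m$, the smallest singular value of an $m\times k$ standard Gaussian matrix is at least $\sqrt m-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ [20]. Hence, for a constant $c_1>0$, we have $\mathbf A_{\mathcal S}^T\mathbf A_{\mathcal S}\succeq c_1m\mathbf I$ with probability $1-o(1)$.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$ and let $a\ge c\kappa$. With probability $1-o(1)$, uniformly over $\Theta(a)$, inequality (5) holds for all $\mathcal I\in\mathcal J$, with $c_2=c_1/8$.*

*Proof.* Let $\mathcal B=\mathcal I\cap\mathcal S$, and let $\hat{\mathbf x}$ be the least squares estimate in the true model. Given $\mathbf A_{\mathcal S}$ satisfying (F4), each $\hat x_i-x_i$ is centered Gaussian with variance at most $\sigma^2/(c_1m)$. Thus $\hat x_i^2\ge m^{a-1}\sigma^2/4$ for all $i\in\mathcal S$, except with probability at most $2Ke^{-c_1m^a/8}=o(1)$. Also $R_{\mathcal S}\le2m\sigma^2$ with probability $1-o(1)$. On these events,

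$$
R_{\mathcal B}-R_{\mathcal S}=\min_{\mathbf z}\|\mathbf A_{\mathcal S}\hat{\mathbf x}-\mathbf A_{\mathcal B}\mathbf z\|_2^2\ge c_1jm^a\sigma^2/4 .
$$

Hence $\ln(R_{\mathcal B}/R_{\mathcal S})\ge L(j)$ for all $\mathcal B\subseteq\mathcal S$. This settles the case $l=0$.

For $l\ge1$, (F1) shows that $R_{\mathcal I}/R_{\mathcal B}$ is a product of $l$ independent variables $Z\sim\mathrm{Beta}(h,1/2)$, each with its own $h\ge(m-k)/2$. Fix $\omega\in(0,1)$ and put $t=(1-\omega)(m-k)/2$. With $\mathrm B$ denoting the beta function,

$$
\mathbb EZ^{-t}\le\mathbb EZ^{-(1-\omega)h}=\frac{\mathrm B(\omega h,1/2)}{\mathrm B(h,1/2)}\le C_\omega .
$$

Markov's inequality and a union bound give, simultaneously for all these models,

$$
t\ln\frac{R_{\mathcal B}}{R_{\mathcal I}}\le\ln\binom Nl+\omega l\ln m+\ln\binom sj+j,
$$

except with probability at most $\sum_{j\ge0}e^{-j}\sum_{l\ge1}(C_\omega m^{-\omega})^l=o(1)$.

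For small $\omega$, the first two terms on the right sum to at most $t\Gamma_{\mathcal I}$. The last two vanish when $j=0$. Otherwise their sum, divided by $t$, is at most

$$
C\frac jm\ln\frac{e^2m}j\le C'\min\Big\{1,\ \frac jm\ln m\Big\}.
$$

By (6), this is $o(L(j))$ uniformly in $j\ge1$. Combining the bounds proves (5). ∎

The remaining lemmas concern the experiments of Section III-C, with $\nu\in\{0,1/2\}$.

**Lemma 3.** *Under $\mathscr E(\mathcal S)$ with $|\mathcal S|=k$, the following hold.*

*(i) $u_{\mathcal S}=O_p(\sqrt m)$ and $v_{\mathcal S}=O_p(\sqrt k)$.*

*(ii) The density of $\mu_k$ is at most $C/\sqrt{mk}$ on $\{u\le m\}$.*

*(iii) If $k\ge\sqrt m$, each closed quadrant has $\mu_k$-measure at least a constant $c_0>0$.*

*Proof.* By (F1), $v_{\mathcal S}$ is a sum of independent variables $\sqrt m\ln(\chi^2_{m-i}/(m-i))$, $0\le i<k$. By (F3), it has mean $O(k/\sqrt m)=O(\sqrt k)$, variance between $2k$ and $Ck$, and density at most $1/\sqrt k$. Next,

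$$
u_{\mathcal S}=U-\theta m\ln\frac{\|\mathbf y\|_2^2}m,\qquad U=m\ln\frac{R_{\mathcal S}}{(m-k)\sigma_k^2}.
$$

Since $\sigma_k^2\le m^{-a-1}$, the independent entries of $\mathbf y$ have variance $1+O(1/m)$. Facts (F2) and (F3) now give (i).

For (ii), condition on $(\mathbf A_{\mathcal S},V)$. This fixes $v_{\mathcal S}$, while $U$ has density at most $1/\sqrt m$. The map $U\mapsto u_{\mathcal S}$ is increasing, with derivative $1-\theta r_{\mathcal S}$. If $\theta=1$ and $u_{\mathcal S}\le m$, then $r_{\mathcal S}\le e/m$. The conditional density of $u_{\mathcal S}$ on $\{u\le m\}$ is therefore at most $2/\sqrt m$. Multiplying by the bound for $v_{\mathcal S}$ proves (ii).

For (iii), the Berry–Esseen theorem shows that each sign of $v_{\mathcal S}$ has probability at least some constant $2c'>0$. Moreover,

$$
0\le m\ln(\|\mathbf y\|_2^2/V)\le mR_{\mathcal S}/V=O_p(m\sigma_k^2)=o_p(1).
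$$

We can thus choose $C'$ such that $|m\ln(V/m)|\le C'\sqrt m$ with probability at least $1-c'$. The variable $U$ is independent of $(v_{\mathcal S},V)$. Each of the events $U>2C'\sqrt m$ and $U<-2C'\sqrt m$ has probability at least a constant $c''>0$. Each quadrant therefore has measure at least $c'c''-o(1)$. ∎

**Lemma 4.** *Let $1\le|\mathcal I|=k<K$, and let $\mathbf a_i$ be independent of $(\mathbf y,\mathbf A_{\mathcal I})$. Given $(\mathbf y,\mathbf A_{\mathcal I})$, the density of $w_{\mathcal I\cup\{i\}}-w_{\mathcal I}$ is at least $cm^{-b_k}/\sqrt{\ln m}$ on $[-2,2]^2$.*

*Proof.* Put $n=m-k$. By (F1), the increment is $(t_k-\xi,\zeta)$, where $\xi=-m\ln Z$ with $Z\sim\mathrm{Beta}((n-1)/2,1/2)$, and $\zeta=\sqrt m\ln(\chi_n^2/n)$ is independent of $\xi$. By (F3), the density of $\zeta$ is bounded below on $[-2,2]$. The density of $\xi$ at $t>0$ is

$$
\frac{e^{-t(n-1)/(2m)}\,(1-e^{-t/m})^{-1/2}}{m\,\mathrm B((n-1)/2,1/2)}\ge c\,t^{-1/2}e^{-tn/(2m)} .
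$$

Finally, $t_k$ is of order $\ln m$, and $t_kn/(2m)=b_k\ln m$. ∎

**Lemma 5 (imitation of a true model).** *Consider $\mathscr E(\mathcal S)$ and a fixed $\mathcal B\subseteq\mathcal S$ of size $k$ such that $w_{\mathcal B}$ has law $\mu_k$. Let $k'\le K$ satisfy $\ell\le k'-k\le2\ell$, and suppose that $b_i\le d-\frac12-\delta'$ for $k\le i<k'$. For each model $\mathcal I$ of size $k'$, let $G_{\mathcal I}$ be a nonrandom Borel set with $\mu_{k'}(G_{\mathcal I})\ge p_0$, where $p_0>0$ is constant.*

*Then, with probability $1-o(1)$, some $\mathcal I\not\subseteq\mathcal S$ of size $k'$ has $w_{\mathcal I}\in G_{\mathcal I}$. The $o(1)$ is uniform in $\mathcal S$, $\mathcal B$, $k'$ and the sets $G_{\mathcal I}$.*

*Proof.* Condition on $(\mathbf y,\mathbf A_{\mathcal S})$. By Lemma 3(i), we may assume $\|w_{\mathcal B}\|_\infty\le\sqrt m\ln m$. We find $\mathcal I$ by a randomized search with $T=k'-k$ steps.

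*Choosing a target.* Partition the plane into unit squares. Call a square $Q$ regular if

$$
Q\subseteq\{|u|\le\sqrt m\ln m,\ |v|\le\sqrt{k'}\ln m\}
\quad\text{and}\quad
\mu_{k'}(Q)\ge\frac1{\sqrt{mk'}\ln^3m}.
$$

At most $4\sqrt{mk'}\ln^2m$ squares satisfy the first condition, and by Lemma 3(i) they have total measure $1-o(1)$. The regular squares therefore also have total measure $1-o(1)$. Let $\mu'$ be $\mu_{k'}$ conditioned on their union. Draw a square $Q$ with probability $\mu'(Q)$, and let $w^*$ be its center.

For $1\le i<T$, let $h_i$ be the uniform density on the unit square centered at $w_{\mathcal B}+(i/T)(w^*-w_{\mathcal B})$. Let $h_T$ be the density of $\mu_{k'}(\cdot\mid Q)$. By Lemma 3(ii), all these densities are at most $C\ln^3m$. Consecutive centers, starting from $w_{\mathcal B}$, differ by at most $2/\ln m$ in each coordinate. Points in consecutive squares therefore differ by an element of $[-2,2]^2$.

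*Moving to the target.* Among the columns outside $\mathcal S$, reserve $2\ell\lceil\ln m\rceil$ disjoint blocks, each of size $M=m^{d-1/2+o(1)}$. Put $\rho=m^{-(d-1/2-\delta'/2)}$.

Start from $\mathcal B$. At step $i$, examine the columns of an unused block in order. Given the past, adding any one of them to the current model yields independent candidate points $w$ with a common density $f$. By Lemma 4 and the assumption on the $b_i$, we have $f\ge\rho h_i$. Accept a candidate with probability $\rho h_i(w)/f(w)$, and add the first accepted column to the model.

Each candidate is accepted with probability exactly $\rho$, whatever the past. The search therefore fails to finish with probability at most $2\ell e^{-M\rho}=o(1)$. For the same reason, the positions of the accepted columns within their blocks are independent of $Q$. Given $Q$ and all these positions, the final point has density $h_T$.

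Consequently, given that the search ends at a particular model $\mathcal I$, the point $w_{\mathcal I}$ has law $\mu'$. It lies in $G_{\mathcal I}$ with probability at least $p_0-o(1)$.

*Repeating the search.* Run $\lceil\ln m\rceil$ searches on disjoint blocks, with independent auxiliary randomness. They are independent given $(\mathbf y,\mathbf A_{\mathcal S})$, so all of them fail with probability at most $(1-p_0/2)^{\ln m}=o(1)$. ∎
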